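# How Often Must a Precompact Network Be Connected? An Exact Threshold for Arbitrarily Fast Consensus of Linear Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers identical controllable linear agents with $n$ states and $m$ independent inputs, coupled through a constant relative-state gain. The network is undirected, its weights are bounded, and the time shifts of its Laplacian form a precompact set. We ask for what fraction of the time such a network must be connected, uniformly over time windows and with algebraic connectivity bounded below, to guarantee that every exponential consensus rate is attainable. The threshold is an explicit number $\rho_*(n/m)$. Above it, every network allows every rate. Below it, some network bounds the rates of all constant gains. The threshold equals $1/9$ for third-order single-input agents, and it vanishes exactly when $n\le2m$. If all eigenvalues of the agents have positive real part, then uniform exponential consensus is achievable over each such network with a positive connected fraction if and only if $n\le 2m$.

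## I. Introduction

Consensus of unstable agents over a dynamic network requires the coupling to undo the disagreement that builds up while links are weak or absent. For marginally stable agents on undirected switching graphs, joint connectivity suffices [2]. For unstable agents, Wang, Zhu, and Feng [3] bound the admissible instability by an exponent of the switching topology. Chen, Liu, and Huang [4] recently obtained a leader-following counterpart. These results assume a dwell time, and the designs in [3], [4] use a lower bound on the nonzero Laplacian eigenvalues.

Ma, Qin, Anderson, and Wang [1] replaced such restrictions by precompactness of the shifted Laplacians. Besides controllability and joint connectivity, their sufficient condition requires a synchronization index to be at least one. The index depends on the closed loop, and it is not known in advance whether any gain meets it. This leads to our question: *how often must a precompact network be connected for controllability alone to suffice, however unstable the agents are?*

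The closest earlier results concern persistently excited systems $\dot x=(A-\alpha(t)BK)x$, which describe two agents. For $n=2$ and $m=1$, Chitour and Sigalotti [5] proved that the rate achievable uniformly over measurable signals is bounded when the excitation ratio is small. Mazanti, Chitour, and Sigalotti [6] recovered arbitrary rates in the plane for Lipschitz signals. Colonius and Mazanti [7] obtained arbitrary almost sure rates under random on-off switching.

The contributions are as follows.

1. We determine the critical connected fraction for every $n$, $m$, and network size. It does not depend on the eigenvalues or the controllability indices of the agents.
2. The lower bound holds for all constant gains. No Riccati structure or form of Lyapunov function is assumed.
3. Any positive fraction suffices exactly when $n\le2m$. Thus the planar phenomenon of [6] extends to precompact networks and to all agents that are at least half actuated, and to no others.

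Section II formulates the problem and Section III defines the threshold. The results are stated in Section IV and proved in Section V. Sections VI and VII contain examples and conclusions.

*Notations:* $\operatorname{spec}$, $\operatorname{sr}$, and $\operatorname{sa}$ denote the spectrum, the spectral radius, and the largest real part of an eigenvalue. The norm of a polynomial is that of its coefficient vector. The constant $C$ may change between occurrences. Auxiliary symbols are local to each proof.

*Graph Basics:* The network $\mathcal G$ has $N\ge2$ nodes and weights $w_{ij}(t)=w_{ji}(t)\ge0$. Its Laplacian $L(t)$ has eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le\lambda_N$.

## II. Problem of Interest and Preliminary Observations

### A. System Model

Consider
$$\dot x_i=Ax_i+BK\sum_{j=1}^Nw_{ij}(t)(x_j-x_i),\qquad i=1,\dots,N,$$
where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ has rank $m$, and $K\in\mathbb R^{m\times n}$ is constant. The disagreement evolves on $\mathbf 1^\perp\otimes\mathbb R^n$ according to
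$$\dot e=(I\otimes A-L(t)\otimes BK)e.\tag{1}$$

**Definition 1.** A gain achieves *global uniform exponential consensus* (GUEC) at rate $\gamma>0$ if, for some $C$, the transition matrix of (1) on this subspace satisfies $\|\Phi(t,s)\|\le Ce^{-\gamma(t-s)}$ for all $t\ge s\ge0$.

Every rate is attainable for $(A,B)$ if and only if GUEC is attainable for $(A+cI,B)$ for every $c$.

### B. Assumptions and Definitions

Both assumptions come from [1].

**Assumption 1.** The weights are measurable and bounded.

**Assumption 2.** For some $T>0$, the set $\{L(r+\cdot):r\ge0\}$ is precompact in $L^1(0,T)$.

By the Kolmogorov–Riesz criterion [8], under Assumption 1 this is equivalent to requiring, for every $T>0$,
$$\Omega_T(\tau):=\sup_{t\ge0,\ 0\le u\le\tau}\int_t^{t+T}\|L(s+u)-L(s)\|\,ds\longrightarrow0\quad(\tau\to0).\tag{2}$$

**Definition 2.** The *connected fraction* $\operatorname{cf}(\mathcal G)$ is the supremum of those $\rho$ for which there are $\beta,T>0$ such that, in every window of length $T$, the set where $\lambda_2(L(t))\ge\beta$ has measure at least $\rho T$.

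A positive connected fraction implies the joint $(\delta,T)$-connectivity of [1], and the two are equivalent when $N=2$. For $N=3$, joint connectivity does not give arbitrary rates even for scalar agents (Example 3).

*Problem of Interest.* Find the critical connected fraction above which Assumptions 1–2 and controllability guarantee every rate.

## III. A Critical Fraction Determined by $n/m$

Put $\nu=n/m$. For $\nu\le2$ let $\epsilon_*=\rho_*(\nu)=0$. For $\nu>2$ define
$$1+2\epsilon_*=\max_{\frac{\pi}{2\nu-2}\le x\le\frac\pi\nu}\frac{-\sin((2\nu-1)x)}{\sin x},\qquad \rho_*(\nu)=\frac{\epsilon_*}{1+\epsilon_*}.\tag{3}$$

To interpret (3), consider on the open first quadrant the harmonic function
$$\Theta(s)=\nu\arg s-(\nu-1)\arg(s+1).$$
It equals $\pi$ along the regular curve given by $\arg s=\pi-(\nu-1)x$ and $\arg(s+1)=\pi-\nu x$. By the law of sines, the quotient in (3) equals $1+2\operatorname{Re}s$ on this curve, and $\operatorname{Re}s\to0$ at both ends. Hence the curve has a rightmost point $s_*=\epsilon_*+i\omega_*$, with $\epsilon_*,\omega_*>0$ and
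$$\Theta(s_*)=\pi,\qquad \partial_\omega\Theta(\epsilon_*+i\omega)\big|_{\omega=\omega_*}=0.\tag{4}$$

Informally, a high gain that gives unit decay on strong links must give growth $\epsilon_*$ on some weak link. Growth and decay balance at the fraction $\rho_*$.

## IV. Necessary and Sufficient Conditions for Arbitrarily Fast Consensus

### A. Necessary Conditions

**Theorem 1.** Let $n>2m$, $N\ge2$, and $0\le\rho_0<\rho_*(n/m)$. There is a network satisfying Assumptions 1–2, with $\operatorname{cf}(\mathcal G)>\rho_0$, such that for each pair $(A,B)$ of these dimensions the attainable GUEC rates are bounded. In particular, no constant gain achieves GUEC for $(A+cI,B)$ when $c$ is large.

### B. Sufficient Conditions

**Theorem 2.** Suppose that Assumptions 1–2 hold, $(A,B)$ is controllable, and $\operatorname{cf}(\mathcal G)>\rho_*(n/m)$. Then for every $\gamma>0$ some constant gain achieves GUEC at rate $\gamma$.

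**Corollary 1.** Let $N\ge2$, let $(A,B)$ be controllable, and let all eigenvalues of $A$ have positive real part. Each network satisfying Assumptions 1–2 and $\operatorname{cf}(\mathcal G)>0$ admits a gain achieving GUEC if and only if $n\le2m$.

**Remark 1.** The threshold is a worst case over networks, and it is caused by weak links. If the nonzero Laplacian eigenvalues are bounded away from zero, the argument of Section V-D works for any positive fraction, because the matrix $A_0$ there is nilpotent. The threshold therefore cannot be seen with finitely many graphs.

## V. Proofs of Main Results

### A. An Obstruction for All Gains

Let $\nu>2$, $0<\rho<\rho_*(\nu)$, and $\delta>0$. A nonconstant harmonic function has no local maximum, so we can fix $s_1$ near $s_*$ and $\epsilon'$ with
$$\Theta(s_1)>\pi,\qquad \rho/(1-\rho)<\epsilon'<\operatorname{Re}s_1.$$
Let $\mathcal I$ be the segment $[\bar s_1,s_1]$, and let $\mathcal D_M=\{\zeta:|\zeta|\le M,\ \operatorname{Re}\zeta\ge-1\}$.

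**Lemma 1.** For large $M$, no complex $n\times n$ matrices $X,Y$ with $\operatorname{rank}Y\le m$ satisfy all of the following:

1. $\operatorname{sr}(X)\le1/M$;
2. $X-aY$ has no eigenvalue in $\mathcal I$ for $0\le a\le M$;
3. $X-aY$ has no eigenvalue in $\mathcal D_M$ for $1\le a\le M$.

*Proof.* Suppose such matrices exist along a sequence $M\to\infty$. Write
$$P(\zeta,a)=\det(\zeta I-X+aY)=\sum_{j=0}^ma^jq_j(\zeta),\qquad\deg q_j\le n-j.$$
Choose $b\in[1,M]$ whose logarithmic distance from all points where two nonzero terms $a^j\|q_j\|$ coincide tends to infinity. Along a subsequence one index $j$ dominates, and
$$P(\zeta,ba)/(b^j\|q_j\|)\to a^jq(\zeta),\qquad q\ne0.$$
By condition 3, the zeros of $q$ have real part at most $-1$.

By condition 2, $\arg P$ has zero increment around the rectangle $\mathcal I\times[0,b]$. On the side $a=0$, the increment from $\bar s_1$ to $s_1$ tends to $2n\arg s_1$. On the side $a=b$ its limit is at most $2(n-j)\arg(s_1+1)$, because $-1$ sees $\mathcal I$ under the largest angle among points with real part at most $-1$.

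On each remaining side, all but $j$ roots of the polynomial in the rescaled variable $a$ escape to infinity. The increment there has modulus at most $j\pi+o(1)$. Thus
$$n\arg s_1\le(n-j)\arg(s_1+1)+j\pi\le(n-m)\arg(s_1+1)+m\pi,$$
contradicting $\Theta(s_1)>\pi$. ∎

Fix such an $M>1$ and write $F_a=A-aBK$. A *burst* is a signal made of $\ell$ constant pieces, with values in $[0,M]$ and lengths at most $\delta/\ell^2$. Here $\ell$ is arbitrary, and the empty burst is allowed. A *cycle* consists of a value $b\in[1,M]$ held for time $\rho$, a burst, a value $a\in[0,M]$ held for time $1-\rho$, and another burst. Its *matrix* is the transition matrix of $\dot x=F_{\alpha(t)}x$ when $\alpha$ runs through the cycle.

**Proposition 1.** For each $(A,B)$ there is $C_0$ with the following property. If the finite products of cycle matrices for a gain $K$ form a bounded set, then some $F_b$, $b\in[1,M]$, has an eigenvalue of modulus at most $C_0$.

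A multi-input gain may create nearly decoupled subsystems with very different speeds. The proof separates them and rescales each one, so that Lemma 1 applies to the whole system.

*Proof.* Suppose there are such gains $K_k$ with
$$\sigma_0^2:=\min\{|\mu|:\mu\in\operatorname{spec}F_b,\ 1\le b\le M\}\to\infty.$$
For each $k$, the supremum of $\|Wx\|$ over all products $W$ of cycle matrices, including the identity, defines a norm $|x|_k$ on $\mathbb C^n$. Every cycle matrix has induced norm at most one.

**(Part I: conventions.)** All objects below, including the parameters $a$ and $b$, may depend on $k$. Relations and limits are taken along a fixed free ultrafilter. Constants, degrees, and word lengths do not depend on $k$.

Given $H\to\infty$, a quantity is *$H$-moderate* if its norm is at most $H^C$ for some $C$. It is *$H$-negligible* if its norm is at most $H^{-C}$ for every $C$. Moderate scalars modulo negligible ones form a field $\mathbb F_H$, the complex version of Robinson's asymptotic field [9]. It is algebraically closed, since monic polynomials with moderate coefficients have moderate roots. Eigenvalues are Hölder continuous, so a negligible perturbation of a moderate matrix moves its suitably matched eigenvalues negligibly.

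**(Part II: resolvents come from bursts.)** Choose $z_a\in\{0,2,\dots,2n\}$ at distance at least one from $\operatorname{spec}F_a$, and put $R_a=(z_aI-F_a)^{-1}$.

Let $X=F_a-z_aI$ and $p(x)=\prod_i(1-x/x_i)$, where $x_i$ are the eigenvalues of $X$. Then $p$ has bounded coefficients and $p(X)=0$. Given a fixed $\tau>0$, take a smooth $\vartheta$ equal to $1$ near $0$ and to $0$ near $\tau$. Set $h=p(-d/dt)\vartheta$. Integration by parts gives
$$-X\int_0^\tau he^{tX}dt=I+p(X)\int_0^\tau\vartheta'e^{tX}dt=I.$$
Thus $R_a$ is an integral of $e^{tF_a}$ over $[0,\tau]$ with bounded density. Taking $\tau=\delta/\ell^2$, every word $R_{a_1}\cdots R_{a_\ell}$ is an integral of burst matrices with bounded total weight.

An *$H$-expression* is a finite formal linear combination of words, including the empty word, with $H$-moderate coefficients. Its value on a family $S=(S_a)$ is written $X(S)$.

**(Part III: unstable and slow modes do not interact.)** Let $\sigma\to\infty$, $\lambda\in\operatorname{spec}F_a$, and $\mu\in\operatorname{spec}F_b$ with $b\ge1$. Suppose that, for some constant $c>0$,
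$$|\lambda|+|\mu|\le C\sigma,\qquad(1-\rho)\operatorname{Re}\lambda+\rho\operatorname{Re}\mu\ge c\sigma.\tag{5}$$
We claim that there are polynomials $p,q$ with $\sigma$-moderate coefficients such that $p(1/(z_a-\lambda))=q(1/(z_b-\mu))=1$ and
$$\operatorname{sr}\big(X(R)\,p(R_a)\,Y(R)\,q(R_b)\big)\to0\quad\text{for all $\sigma$-expressions }X,Y.\tag{6}$$

Choose a circle about $\lambda$, with radius in $\{1,3,\dots,2n+1\}$, at distance at least one from $\operatorname{spec}F_a$. On it,
$$(zI-F_a)^{-1}=R_a\big(I+(z-z_a)R_a\big)^{-1}.$$
The matrix being inverted has eigenvalues with moduli between $(1+|z-z_a|)^{-1}$ and $1+|z-z_a|$. By Cayley–Hamilton, the resolvent is a polynomial in $R_a$ with uniformly $\sigma$-moderate coefficients. The same holds for
$$p(R_a)=\frac1{2\pi i}\oint(zI-F_a)^{-1}dz,\qquad\tilde p(R_a)=\frac1{2\pi i}\oint e^{(1-\rho)(\lambda-z)}(zI-F_a)^{-1}dz.$$
The first is a spectral projection, so $p$ has the required value. Moreover $p(R_a)=e^{-(1-\rho)\lambda}\tilde p(R_a)e^{(1-\rho)F_a}$. Construct $q(R_b)=e^{-\rho\mu}\tilde q(R_b)e^{\rho F_b}$ in the same way.

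By Part II, the matrix in (6) is an integral of cycle matrices with total weight at most $\sigma^Ce^{-c\sigma}$. Its norm induced by $|\cdot|_k$ tends to zero, which proves (6).

**(Part IV: rescaling the subsystems.)** Fix a sector $\mathcal S=\{|\arg\lambda|\le\psi\}$ with $\arg s_1<\psi<\pi/2$. A *block* of size $d$ and level $H$ consists of uniformly $H$-moderate $d\times d$ matrices $S_a$ and $d$-element submultisets $\Sigma_a\subset\operatorname{spec}F_a$, for $0\le a\le M$, such that:

- (B1) $H\ge\sigma:=\max\big(\sigma_0,\ \sup\{\operatorname{Re}\lambda:\lambda\in\Sigma_a\cap\mathcal S,\ 0\le a\le M\}\big)$;
- (B2) the eigenvalues of $S_a$ are $1/(z_a-\lambda)$, $\lambda\in\Sigma_a$, up to $H$-negligible errors;
- (B3) $\operatorname{sr}X(S)\le\operatorname{sr}X(R)+o(1)$ for every $H$-expression $X$.

*Claim.* Every block admits an invertible $H$-moderate matrix $Z$ with the following property. For each $a$, the polynomial
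$$Q_a(\zeta)=\det\big(I+(\zeta Z-z_aI)S_a\big)$$
has norm bounded away from zero. The limit of $Q_a/\|Q_a\|$ is a multiple of $\zeta^d$ if $a=0$, has no zero in $\mathcal I$ for any $a$, and has no zero in $\mathcal D_M$ if $a\ge1$.

We use induction on $d$, and consider the set of reductions of all $S_a$ over $\mathbb F_H$.

*Reducible case.* Lift a basis adapted to a proper nonzero invariant subspace. This change of basis and its inverse are moderate, and it makes every $S_a$ block triangular up to negligible errors. The two diagonal families, with the corresponding partition of $\Sigma_a$, are blocks of level $H$ by the eigenvalue continuity in Part I. Induction gives $Z'$ and $Z''$. For $Z=\operatorname{diag}(Z',Z'')$ we have $Q_a=Q_a'Q_a''+o(1)$, and the claim follows.

*Irreducible case.* By Burnside's theorem, an irreducible set of matrices over an algebraically closed field generates the full matrix algebra. Hence $d^2$ words reduce to a basis of that algebra, and every matrix unit $E_{ij}$ is exactly the value on $S$ of an $H$-expression.

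For each $k$, let $J$ be the joint spectral radius of $\{S_a\}$, and put $H'=\max(J,\sigma)\le H^C$. The Rota–Strang theorem [10] gives a norm in which all $S_a$ have norm at most $2H'$. John's ellipsoid theorem then gives $U$ with $\|U\|=1$ and $\|U^{-1}S_aU\|\le CH'$. All $U^{-1}E_{ij}U$ are therefore $H$-moderate. Their norms are $\|U^{-1}e_i\|\,\|e_j^\top U\|$, so $U^{-1}$ is $H$-moderate.

The conjugated family is a block of level $H'$, and it suffices to prove the claim for it. If it is reducible at that level, the previous case applies. We may thus assume that the block is irreducible and $H=\max(J,\sigma)$.

Now every $E_{ij}$ is the value of a *$\sigma$-expression*. This is clear if $H=\sigma$. If $H=J$, choose an integer $C$ such that all $H^{-C}E_{ij}$ are combinations of words with bounded coefficients. The supremum of the norms of words of length $\ell$ is at least $J^\ell$. So some word $w$ of length $2C+1$ has an entry with $|w_{uv}|\ge H^{2C}$, and
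$$E_{ij}=(H^{2C}/w_{uv})\,(H^{-C}E_{iu})\,w\,(H^{-C}E_{vj})$$
is a combination with bounded coefficients.

Take $Z=rI$ with $r=\sigma/\epsilon'$. Since $Q_a(z_a/r)=1$, the norm of $Q_a$ is bounded below. By (B2),
$$Q_a(\zeta)=\prod_{\lambda\in\Sigma_a}\frac{r\zeta-\lambda}{z_a-\lambda}+o(1).$$
The zeros of the normalized limit are therefore the finite limits of $\lambda/r$. For $a=0$ all $d$ limits vanish, because $F_0=A$ is fixed. No limit lies in $\mathcal I$, by the definition of $\sigma$ and $\epsilon'<\operatorname{Re}s_1$.

Suppose finally that $\mu\in\Sigma_b$, $b\ge1$, and $\lim\mu/r\in\mathcal D_M$. Then $\sigma_0^2\le|\mu|\le C\sigma$, so $\sigma>\sigma_0$. Hence some $\lambda\in\Sigma_a\cap\mathcal S$ has $\sigma-1\le\operatorname{Re}\lambda\le\sigma$. Since $1-\rho-\rho/\epsilon'>0$, condition (5) holds.

Take $p,q$ from Part III. By (B2), both $p(S_a)$ and $q(S_b)$ have an eigenvalue tending to one. They therefore have entries $p(S_a)_{ij}$ and $q(S_b)_{uv}$ of modulus at least $1/(2d)$. The rank-one matrix $E_{vi}\,p(S_a)E_{ju}\,q(S_b)$ has the product of these entries as its trace. This contradicts (6) and (B3), and the claim is proved.

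**(Part V: conclusion.)** The family $S_a=R_a$, with $\Sigma_a=\operatorname{spec}F_a$, is a block of level $\max(\sigma,\sup_a\|R_a\|)$. For this block,
$$Q_a(\zeta)=\det(\zeta Z-F_a)\det R_a.$$
The claim holds for every sequence $a$, and $\mathcal I$ and $\mathcal D_M$ are compact. Hence for some $k$ the matrices $X=Z^{-1}A$ and $Y=Z^{-1}BK$ satisfy all three conditions of Lemma 1, a contradiction. ∎

### B. Proof of Theorem 1

Choose $\rho<\rho_*(\nu)$ and $\delta>0$ with $\rho/(1+2\delta)>\rho_0$. Let $\alpha$ be a concatenation of all finite strings of cycles whose values and burst piece lengths are rational. Set $w_{ij}=\alpha/N$ for $i\ne j$. Then (1) consists of $N-1$ copies of $\dot x=F_{\alpha(t)}x$.

Cycles have length between $1$ and $1+2\delta$, so $\operatorname{cf}(\mathcal G)\ge\rho/(1+2\delta)$. The jumps of a burst with $\ell\ge1$ pieces contribute at most
$$M\min\{(\ell+1)u,\ u+\delta/\ell\}\le M(u+\sqrt{\delta u})$$
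to $\int|\alpha(s+u)-\alpha(s)|ds$. An empty burst contributes at most $Mu$. Thus (2) holds.

Suppose $K$ achieves GUEC at rate $\gamma$. By density and continuity, the matrix of every string of cycles of duration $t$ has norm at most $Ce^{-\gamma t}$. So Proposition 1 applies. Repeating a constant cycle shows that $\operatorname{sa}(F_b)\le-\gamma$ for all $b\in[1,M]$. Therefore $\gamma\le C_0$. ∎

### C. Construction of the Gain

**Proposition 2.** Let $(A_0,B_0)$ consist of $m$ integrator chains of lengths $\nu_1\ge\dots\ge\nu_m\ge1$, with sum $n$. For any $\epsilon>\epsilon_*$, $\kappa<1$, and $\beta>0$, there is a real $K_0$ such that
$$\operatorname{sa}(A_0-aB_0K_0)<\epsilon\quad(a\ge0),\qquad\operatorname{sa}(A_0-aB_0K_0)<-\kappa\quad(a\ge\beta).$$

The proof divides the phase $m\Theta$ among $m$ scalar loops, each with phase of modulus below $\pi$. It needs three lemmas.

Arguments of monic real polynomials are normalized to vanish for large positive $s$. If all zeros lie in $\operatorname{Re}s\le c$, the argument is bounded and harmonic in the quadrant $\operatorname{Re}s>c$, $\operatorname{Im}s>0$. By the maximum principle, an upper bound $\pi$ or a lower bound $-\pi$ on the argument of a quotient along the vertical side holds strictly inside.

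**Lemma 2.** Let $v,r,p$ be monic real Hurwitz polynomials of degrees $d\in\{2,3\}$, $k$, and $k+d-1$. Suppose that $\Delta_r(\omega):=\arg(vr/p)(i\omega)\le\pi$ for $\omega>0$. Then there is a monic real $\tilde r(\zeta)=\zeta^eq(\zeta)$ of degree $k$, with $q$ Hurwitz, such that for $\omega>0$
$$\arg\tilde r(i\omega)\ge\arg r(i\omega),\qquad-\pi<\Delta_{\tilde r}(\omega)\le\pi.$$

*Proof.* Call $\tilde r$ *admissible* if it has all these properties except possibly the bound $\Delta_{\tilde r}>-\pi$. The polynomial $r$ is admissible. For admissible $\tilde r$, the function $\Delta=\Delta_{\tilde r}$ has limits $e\pi/2$ at $0$ and $\pi/2$ at infinity, so $e\le2$. Write
$$\operatorname{Im}\big[(v\tilde r)(i\omega)\overline{p(i\omega)}\big]=\omega W(\omega^2),\qquad\deg W=k+d-1\le k+2.$$
Let $\Pi$ be the monic polynomial whose zeros are the numbers $\omega^2>0$ with $\Delta(\omega)=\pi$, taken with their multiplicities, which are even. If $e=2$ and $\pi-\Delta$ vanishes to order $2c+1$ at $0$, include a zero of order $c$ at $0$. Then $\Pi\ge0$ on $[0,\infty)$ and $\Pi$ divides $W$. If $e=2$, even $x\Pi(x)$ divides $W(x)$.

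Choose an admissible polynomial with $(e,\deg\Pi)$ lexicographically maximal, and suppose that $\Delta\le-\pi$ somewhere. Counting multiplicities, $W$ has at least two zeros where $\Delta=-\pi$. It has at least one positive zero where $\Delta=0$, and at least two if $e\ge1$. In each case
$$\deg\Pi\le k-e-1=\deg q-1.$$

Consider the map $u\mapsto\operatorname{Im}[u(i\omega)\overline{q(i\omega)}]/\omega$ on real polynomials of degree at most $\deg q$. Its kernel is $\mathbb Rq$, since $q(\zeta)$ and $q(-\zeta)$ are coprime. It is therefore onto the polynomials in $\omega^2$ of degree below $\deg q$. Choose $u$ with image $\Pi(\omega^2)$ and $u(0)=-q(0)$.

Put $q_t=q+tu$, and let $t_0\in(0,1]$ be the first time at which $q_t$ fails to be Hurwitz of degree $\deg q$. For $t<t_0$, the phase belonging to $\zeta^eq_t$ is
$$\Delta_t(\omega)=\Delta(\omega)+\omega\Pi(\omega^2)\int_0^t|q_\tau(i\omega)|^{-2}d\tau\ \ge\ \Delta(\omega).$$
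The function $(\pi-\Delta_t)/\Pi(\omega^2)$, divided also by $\omega$ if $e=2$, is continuous on $[0,t_0)\times[0,\infty)$. It is positive at $t=0$, and positive for large $\omega$ locally uniformly in $t$. Its first zero would give, after normalization, an admissible polynomial with larger $\deg\Pi$. Hence $\Delta\le\Delta_t\le\pi$ for all $t<t_0$.

The polynomial $q_{t_0}$ is nonzero and has its zeros in the closed left half-plane. The same inequalities hold for it away from its zeros. Its degree has not dropped, since its argument is at least that of $q$. A zero $i\omega_0$ with $\omega_0>0$ would force $\Pi(\omega_0^2)=0$, and so $\Delta(\omega_0)=\pi$. The inequalities then exclude the phase jump at that zero.

The only remaining possibility is $q_{t_0}(0)=0$. This gives an admissible polynomial with larger $e$, a contradiction. ∎

**Lemma 3.** Let $n_j=\lceil j\nu\rceil$ and $\epsilon>\epsilon_*$. There are monic real polynomials $r_j$ of degree $n_j-j$, with $r_0=1$ and $r_m=(s+1)^{n-m}$, which have no zeros in $\operatorname{Re}s\ge\epsilon$ and satisfy there
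$$|\Delta_j|<\pi,\qquad\Delta_j:=\arg\big(s^{n_j-n_{j-1}}r_{j-1}/r_j\big),\qquad j=1,\dots,m.$$

*Proof.* For $\nu\le2$, take $r_j=(s+1)^{n_j-j}$. Each quotient is then $s$ or $s^2/(s+1)$, and the bound holds. Now let $\nu>2$.

**(Part I: phases as integrals.)** Put $s=\epsilon_*+\omega_*\zeta$ and $l_\theta(s)=s-\epsilon_*+\omega_*\cot(\theta/2)$ for $0<\theta<\pi$. At $\zeta=i\omega$ with $\omega>0$,
$$\arg l_\theta=\int_0^\theta k_\omega(t)dt,\qquad k_\omega(t)=\frac{\omega}{1+\omega^2+(1-\omega^2)\cos t}.$$
The kernel is positive, monotone in $t$, and convex in $\cos t$. Its integral over $(0,\pi)$ is $\pi/2$. Also $k_1=\frac12$ and $\partial_\omega k_\omega|_{\omega=1}=\frac12\cos t$.

We have $s=l_{\theta_0}$ and $s+1=l_{\theta_1}$ with $0<\theta_1<\theta_0<\pi$. Thus $\Theta=\int fk_\omega$, where $f=\mathbb 1_{(0,\theta_1)}+\nu\mathbb 1_{(\theta_1,\theta_0)}$ and integrals without limits are over $(0,\pi)$. Equations (4) become
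$$\int f=2\pi,\qquad\int f\cos t=0.\tag{7}$$

**(Part II: rounding.)** Let $g_j=\lfloor j\nu\rfloor-j$ and $\varphi_j=j\nu-\lfloor j\nu\rfloor$. We seek $0<\alpha_j\le\theta_1\le\beta_j\le\theta_0$ such that
$$f_j=j\mathbb 1_{(0,\theta_0)}+g_j\mathbb 1_{(\alpha_j,\theta_0)}+\mathbb 1_{(\beta_j,\theta_0)}$$
satisfies $\int f_j=2\pi j$ and $\int f_j\cos t=0$. If $\varphi_j=0$, take $\alpha_j=\theta_1$ and $\beta_j=\theta_0$. In general the first equation reads
$$g_j(\theta_1-\alpha_j)+\theta_0-\beta_j=\varphi_j(\theta_0-\theta_1).\tag{8}$$

For $\varphi_j>0$, start at $\alpha_j=\theta_1$. There $f_j-jf$ has mean zero and is first negative, then positive. So the cosine moment of $f_j$ is negative. Decrease $\alpha_j$, maintaining (8), until $\beta_j=\theta_0$ or $\alpha_j=0$. In the first case $f_j-jf$, and in the second case $f_j-2j$, is nonzero, has mean zero, and is first nonnegative, then nonpositive. The cosine moment is now positive, so it vanished on the way.

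Set $r_j=l_{\alpha_j}^{g_j}l_{\beta_j}$, omitting the last factor when $\varphi_j=0$. The degrees and the polynomials $r_0,r_m$ are as required. On $\zeta=i\omega$,
$$\Delta_j=\int(f_j-f_{j-1})k_\omega.$$

**(Part III: the upper bound.)** The function $y=f_j-f_{j-1}-2$ is orthogonal to $1$ and $\cos t$. Put $c=\lfloor j\nu\rfloor-\lfloor(j-1)\nu\rfloor-2\ge0$. From left to right, on possibly empty intervals, $y$ takes the values
$$-1,\quad\text{some integer},\quad c,\quad c\pm1,\quad c,\quad-2.$$
Whether $c=0$ or $c\ge1$, there is an interval with $y\ge0$ inside and $y\le0$ outside. Subtract from $k_\omega$ the affine function of $\cos t$ that agrees with it at the ends of this interval. By convexity the difference is nonpositive inside and nonnegative outside. Hence $\Delta_j-\pi=\int yk_\omega\le0$.

**(Part IV: the lower bound.)** Suppose first that $\nu\ge3$. Then $\theta_0\le4\theta_1$. Otherwise (7) would give $2\pi>(3\nu+1)\theta_0/4$, hence $\theta_0+\theta_1<\pi$ and $\sin\theta_0>\sin\theta_1$. This contradicts $\nu\sin\theta_0=(\nu-1)\sin\theta_1$.

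We have
$$f_j-f_{j-1}\ge\mathbb 1_{(0,\theta_0)}-g_{j-1}\mathbb 1_{(\alpha_{j-1},\theta_1)}.$$
By (8), the subtracted term has mass at most $\theta_0-\theta_1\le3\theta_1$. If $k_\omega$ is nondecreasing, its integral against this term is at most $\int_{\theta_1}^{\theta_0}k_\omega$, so $\Delta_j>0$. If $k_\omega$ is decreasing, that integral is at most $3\int_0^{\theta_1}k_\omega$, so $\Delta_j\ge-2\int_0^{\theta_1}k_\omega>-\pi$.

If $2<\nu<3$, treat $j=m,\dots,1$ in turn. Apply Lemma 2, relative to the current vertical line, to $v=s^{n_j-n_{j-1}}$, $r=r_{j-1}$, and $p=r_j$. Replace $r_{j-1}$ by $\tilde r$. This gives $|\Delta_j|\le\pi$ and can only decrease $\Delta_{j-1}$. Then move the line slightly to the right, so that all zeros are again strictly to its left. Keep the total shift below $\epsilon-\epsilon_*$.

In both cases the maximum principle and conjugate symmetry complete the proof. ∎

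**Lemma 4.** Let $d_1,\dots,d_m\ge0$ be integers, and let $h_j$ be a real polynomial of exact degree $d_1+\dots+d_j$ with simple zeros. There is a real $m\times m$ polynomial matrix whose $j$th column has degree at most $d_j$ and whose leading principal minors are $h_1,\dots,h_m$.

*Proof.* Start with the matrix $(h_1)$, and suppose $E$ of size $j-1$ has been constructed. At every zero of $h_{j-1}=\det E$, the adjugate of $E$ has rank one. Choose a constant real vector $u$ with $(\operatorname{adj}E)u\ne0$ at all these zeros.

The polynomial rows $c$ with $\deg c_i<d_i$ form a space of dimension $\deg h_{j-1}$. For these rows, the entries of $c\operatorname{adj}E$ have degree below $\deg h_{j-1}$. If $c(\operatorname{adj}E)u=0$, then $c\operatorname{adj}E$ vanishes at every zero of $h_{j-1}$, so $c=0$. Thus every polynomial of degree below $\deg h_{j-1}$ has the form $c(\operatorname{adj}E)u$.

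Polynomial division now gives
$$h_j=vh_{j-1}-c(\operatorname{adj}E)u=\det\begin{pmatrix}E&u\\c&v\end{pmatrix},\qquad\deg v=d_j,$$
which completes the induction. ∎

*Proof of Proposition 2.* Put $z=1/s$ and $h_j(z)=z^{n_j-j}r_j(1/z)$, with $r_j$ from Lemma 3. Let $\mathbb D$ be the closed disc corresponding to $\operatorname{Re}s\ge\epsilon$, including $z=0$. Then $h_j(0)=1$, and $h_j$ has no zero in $\mathbb D$. Moreover $|\arg(zh_j/h_{j-1})|$ is bounded by a constant below $\pi$ on $\mathbb D\setminus\{0\}$. Indeed, near $0$ it is at most $\pi/2+o(1)$, and elsewhere compactness applies.

Let $d_j=\nu_j-1$. The ordering of the chains gives $n_j-j\le d_1+\dots+d_j$. A small perturbation therefore makes $h_1,\dots,h_m$ satisfy Lemma 4. It preserves the nonvanishing, the phase bound, and $h_j(0)>0$. Since originally $h_m=(1+z)^{n-m}$, it also leaves the zeros of $s^{n-m}h_m(1/s)$ in $\operatorname{Re}s<-\kappa$.

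Let $E(z)$ be the matrix from Lemma 4. As $K_0$ varies, the $j$th column of $G(s)=K_0(sI-A_0)^{-1}B_0$ runs through all combinations of $z,\dots,z^{\nu_j}$. Using the diagonal scaling of Fisher and Fuller [11], choose $K_0$ so that
$$G(s)=z\,\operatorname{diag}(1,\eta,\dots,\eta^{m-1})E(z),\qquad\eta>0.$$
The $j$th elementary symmetric function of the eigenvalues of $G/z$ is $\eta^{j(j-1)/2}(h_j+O(\eta))$. Rescaling the characteristic polynomial by $\eta^{j-1}$ shows that these eigenvalues are
$$\eta^{j-1}(h_j/h_{j-1})(1+o(1)),\qquad j=1,\dots,m,$$
uniformly on $\mathbb D$ as $\eta\to0$.

Fix a small $\eta$. Then $G(s)$ has no negative real eigenvalue for $\operatorname{Re}s\ge\epsilon$. Since
$$\det(sI-A_0+aB_0K_0)=s^n\det(I+aG(s)),$$
the first inequality follows. Evaluation at $z=0$ shows that the eigenvalues of $K_0B_0$ have positive real part.

As $a\to\infty$, $n-m$ eigenvalues of $A_0-aB_0K_0$ approach the zeros of $s^{n-m}h_m(1/s)$. The other $m$, divided by $a$, approach the eigenvalues of $-K_0B_0$. So the second inequality holds for large $a$. Multiplying $K_0$ by a large constant makes it hold for $a\ge\beta$ and preserves the first. ∎

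### D. Proof of Theorem 2

We combine the high-gain dilation used in [5] with an average of frozen-time decay rates, in the spirit of [12].

Choose $\rho>\rho_*(\nu)$ and $\beta,T$ as in Definition 2. Choose $\epsilon>\epsilon_*$ and $0<\kappa<1$ with $c:=\rho\kappa-(1-\rho)\epsilon>0$. By the controller canonical form, changes of state and input coordinates give $A=A_0+B_0F$ and $B=B_0$. Take $K_0$ from Proposition 2.

Let $g(t)=-\kappa$ when $\lambda_2(L(t))\ge\beta$, and $g(t)=\epsilon$ otherwise. Then $\int_t^{t+T}g\le-cT$. On the disagreement subspace, put
$$\mathcal M(t)=I\otimes A_0-L(t)\otimes B_0K_0.$$
Each $L(t)$ is orthogonally diagonalizable, with eigenvalues in a fixed compact interval. The strict inequalities of Proposition 2 therefore give $h>0$ such that $\|e^{h\mathcal M(t)}\|\le e^{hg(t)}$ for all $t$.

For a large integer $k$, set $\tau=T/k$ and $\xi=h/\tau$. Let $D$ equal $\operatorname{diag}(\xi^{1-\nu_j},\dots,\xi^{-1},1)$ on the $j$th chain, and take $K=\xi K_0D^{-1}$. With $e=(I\otimes D)y$, system (1) becomes
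$$\dot y=\big(\xi\mathcal M(t)+I\otimes B_0FD\big)y,\qquad\|D\|\le1.$$
Its transition matrices $\Psi$ over times at most $\tau$ are bounded independently of $k$, and so are their inverses. Variation of constants gives
$$\log\|\Psi(s+\tau,s)\|\le hg(s)+C\xi\int_0^\tau\|L(s+u)-L(s)\|du+C\tau.$$
Sum over $k$ consecutive steps, and average the starting point over $[t,t+\tau]$. This yields
$$\log\|\Psi(t+T,t)\|\le C+\frac1\tau\int_t^{t+T}\log\|\Psi(s+\tau,s)\|ds\le C-\xi\big(cT-C\Omega_T(\tau)\big).$$
The constants are independent of $t$ and $k$. By (2), the right side tends to $-\infty$ as $k\to\infty$. Fix $k$ for which it is below $-\gamma T$. The constant change of coordinates $D$ affects only the prefactor in Definition 1. ∎

### E. Proof of Corollary 1

Sufficiency is Theorem 2. For necessity, let $n>2m$ and use the setting of Section V-A. For each integer $T\ge1$, add *idle cycles*, consisting of a value $b\in[1,M]$ for time $\rho$ followed by zero for a time in $[T,T+1]$. The construction of Section V-B, using both kinds of cycles, gives a network with positive connected fraction that satisfies Assumptions 1–2.

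Suppose that each of these networks admits a gain $K_T$ achieving GUEC. As before, all matrices of cycles and idle cycles then have norm at most one in a common induced norm.

Choose a basis $e^{t_iA}$, with $t_i\in[0,1]$, of the algebra of polynomials in $A$. Since $e^{-TA}\to0$, we have $e^{-TA}=\sum_ic_i(T)e^{t_iA}$ with $c_i(T)\to0$. Hence
$$e^{\rho F_b}=\sum_ic_i(T)\,e^{(T+t_i)A}e^{\rho F_b}$$
has spectral radius at most $\sum_i|c_i(T)|$. Thus $\operatorname{sa}(F_b)\to-\infty$ uniformly for $b\in[1,M]$, contradicting Proposition 1. ∎

## VI. Examples

**Example 1.** For $\nu=3$ we have $\sin5x/\sin x=4c^2+2c-1$ with $c=\cos2x\in[-\frac12,0]$. The minimum is $-5/4$, so $\epsilon_*=1/8$ and $\rho_*=1/9$. Similar calculations give the following values.

| $n/m$ | $\le2$ | $5/2$ | $3$ | $4$ |
|---|---|---|---|---|
| $1+2\epsilon_*$ | $1$ | $4\sqrt6/9$ | $5/4$ | $(7+14\sqrt7)/27$ |
| $\rho_*$ | $0$ | $0.0424\ldots$ | $1/9$ | $0.2398\ldots$ |

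Taking $x=3\pi/(4\nu-2)$ in (3) shows that $\rho_*(\nu)\to1$ as $\nu\to\infty$.

**Example 2.** The triple integrator has threshold $1/9$. Append a decoupled state $\dot x_4=u_2$. Now $n=2m$, so the threshold drops to zero, although the new input does not act on the original three states. For
$$K_0=\begin{pmatrix}0&2&2&-1\\1&2&1&0\end{pmatrix}$$
one finds $\det(sI-A_0+aB_0K_0)=(s^2+as+a)^2$. This is Hurwitz for every $a>0$.

**Example 3.** Let three scalar integrators alternate, for unit times, between the unit-weight edges $(1,2)$ and $(2,3)$. The network is precompact and jointly connected, with connected fraction zero. With $z=e^{-2K}$, the disagreement map over one period has trace $(1+6z+z^2)/4>1/4$. Its spectral radius exceeds $1/8$ for every real $K$, so the attainable rates are bounded.

## VII. Conclusion

For controllable agents with constant gains on bounded, undirected, precompact networks, the connected fraction that guarantees every consensus rate has the exact threshold (3). It depends only on the number of states per input. The boundary case $\operatorname{cf}(\mathcal G)=\rho_*>0$ is not decided here. Directed networks, whose Laplacian eigenvalues add a phase of their own, remain to be studied.
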